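# WHEN REACHABILITY IMPLIES COVERAGE: SHARP VOLUME BOUNDS AND MINIMAX RATES FOR SMOOTH MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulator or robot produces covariates by sending a random $k$-dimensional configuration through a forward map into a $d$-dimensional task space. Risk bounds for such data depend on a coverage quantity that must be assumed, or measured one generator at a time. We prove that smoothness and the redundancy $s=k-d\ge1$ already control it. For every $C^r$ forward map on a closed manifold with $r>s+2$, each subset $E$ of the reachable set has probability at least $c|E|^{(s+1)/2}$. No rank or genericity condition is imposed, the constant is uniform over a $C^r$ ball, and the exponent is optimal. We then determine, up to constant factors, the minimax risk of Hölder regression of any order with $N$ proposals and $n$ labels. The same rate is the worst case over smooth mechanisms and the exact rate of a generic one. Under joint limits, uniform sampling raises the volume exponent to $s+1$. Arcsine sampling restores $(s+1)/2$, and no law chosen without knowledge of the mechanism does better. For $d,s\ge2$, a power-law coverage bound holds above smoothness $(s+2)/2$ and fails below it.

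## 1 INTRODUCTION

A data generator draws a configuration $q\sim\mu$ and outputs $Z=T(q)$. Its training covariates follow $P=T_\#\mu$, while the fitted model may be used anywhere the generator can reach. Anonymous (2026) names this setting mechanism-induced covariate shift and stresses that reachable regions can receive almost no data. That paper bounds regression risk through the mass field $m(z,h)=P(B(z,h))$. It proves sharpness for one-dimensional families with densities bounded above and below, and evaluates the field numerically for redundant arms.

General covariate-shift theory likewise starts from a hypothesis on $P$, such as a transfer exponent or a negative moment of its density (Kpotufe & Martinet, 2021; Pathak et al., 2022; Zamolodtchikov, 2026). It does not say which of these hypotheses a mechanism satisfies. This leaves a basic question: *how badly can a smooth mechanism undersample the set that it reaches, and what does that cost in labels and proposals?*

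There are three difficulties. The Jacobian may lose any amount of rank, on a very irregular set. The reachable set may have cusps and thin parts, and the density may be tiny far from its boundary. Finally, quantitative Sard theorems control values with *some* nearly critical preimage. Poor coverage requires *all* preimages to contribute little, and sharp exponents depend on using this.

We address them with a topological depth $\delta(z)$, which measures how robustly $T$ attains $z$. Deep values have large fibers, and few reachable values are shallow. The results are as follows.

- **Redundancy controls coverage.** Every sufficiently smooth mechanism satisfies a sharp lower bound on the probability of every reachable set (theorem 1).
- **The cost of learning is determined.** We find the joint rate in labels and proposals, show that it is generic, and identify a rate-optimal acquisition law under joint limits (theorem 2).
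- **Smoothness has a threshold.** Below $(s+2)/2$ derivatives, a mechanism can reach a whole cube and give almost all of it probability zero. Above that order it cannot (theorem 3).

## 2 FORWARD-MAP LEARNING ON THE REACHABLE SET

**Generators.** Fix $k>d\ge1$ and put $s=k-d$. We consider three source models, each with an exponent $\nu$.

| Model | Source space $\mathcal S$ | Acquisition law $\mu$ | $\nu$ |
|---|---|---|---|
| M | closed Riemannian $k$-manifold, such as a torus of free joints | density bounded above and away from zero | $(s-1)/2$ |
| U | joint box $[0,1]^k$ | uniform | $s$ |
| A | joint box $[0,1]^k$ | independent arcsine, or $\mathrm{Beta}(\frac12,\frac12)$, coordinates | $(s-1)/2$ |

Write $r=j+\alpha$ with $j$ an integer and $0<\alpha\le1$. The norm $\|g\|_{C^r}$ is the maximum of the sup norms of $g,\dots,D^jg$ and the $\alpha$-Hölder seminorm of $D^jg$. Taylor polynomials of $g$ have degree $j$. On a manifold we use a fixed finite atlas, and on the box we use restrictions of maps on $\mathbb R^k$.

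Fix $L>0$ and let $\mathcal T_r$ consist of all $T:\mathcal S\to\mathbb R^d$ with $\|T\|_{C^r}\le L$. The reachable set is $W=T(\mathcal S)$. The law $P=T_\#\mu$ may have a singular part, and $p$ denotes the density of its absolutely continuous part. Lebesgue measure is $|\cdot|$.

**Two budgets.** The learner knows $(T,\mu)$ and sees $N$ independent proposals $Z_i\sim P$. It may label at most $n\le N$ of them, each once, choosing sequentially if it wishes. Labels are $Y_i=f(Z_i)+\varepsilon_i$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. For $\beta>0$ define

$$R_{T,\mu}(n,N)=\inf_{\text{labeling rule},\,\hat f}\ \sup_{\|f\|_{C^\beta}\le1}\ \mathbb E\int_W(\hat f-f)^2\,dz .$$

Ordinary sampling is the case $n=N$. Upper bounds transfer to every deployment law $Q$ with bounded density on $W$. Lower bounds transfer to the uniform law on $W$.

Unless stated otherwise, constants $c,C$ depend only on $(\mathcal S,\mu,d,r,L)$, and in risk bounds also on $(\beta,\sigma)$.

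## 3 REDUNDANCY CONTROLS COVERAGE

**Theorem 1 (Sharp coverage inequality).** *[models M, U, A; constants uniform in $T$]* Let $r\ge2$ and $T\in\mathcal T_r$. There is a 1-Lipschitz function $\delta:\mathbb R^d\to[0,C]$, zero outside $W$, with the following properties.

(a) For almost every $z$ with $\delta(z)>0$, we have $p(z)\ge c\,\delta(z)^\nu$. For every $z\in W$ and $0<h\le1$,

$$m(z,h)\ge c\,h^d\max\{h,\delta(z)\}^\nu .$$

(b) If $r>s+2$, or if $d=1$, then $|\{z\in W:\delta(z)\le t\}|\le Ct$ for all $t>0$. Consequently

$$P(E)\ge c\,|E|^{1+\nu}\qquad\text{for every Borel set }E\subset W. \tag{1}$$

In each model the exponent in (1) cannot be lowered, even for $C^\infty$ maps.

**Interpretation.** The simplest singularity is the fold $(u,y)\mapsto(u,|y|^2)$, with $u\in\mathbb R^{d-1}$ and $y\in\mathbb R^{s+1}$. It gives a boundary layer of width $t$ probability of order $t^{(s+1)/2}$. On a closed manifold, no degeneration or accumulation of singularities is worse than this by more than a constant.

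For every $Q$ with bounded density on $W$, parts (a) and (b) bound the coverage profile $\int dQ(z)/m(z,h)$. It is $O(h^{-d})$ if $\nu<1$, $O(h^{-d}\log(2/h))$ if $\nu=1$, and $O(h^{1-d-\nu})$ if $\nu>1$.

When $s=1$, model M gives $p\ge c$ almost everywhere on $W$. In particular, the rejection envelope of the common-support three-link family is uniformly finite. Anonymous (2026) treats its finiteness as an additional hypothesis.

## 4 FROM COVERAGE TO RISK AND ACQUISITION

Put $a=2\beta/(2\beta+d)$, so that $n^{-a}$ is the classical rate without shift. Define

$$\Phi_\nu(N)=\begin{cases}N^{-a},&a\nu<1,\\ N^{-a}\log N,&a\nu=1,\\ N^{-(2\beta+1)/(2\beta+d+\nu)},&a\nu>1.\end{cases}$$

**Theorem 2 (Minimax rate in labels and proposals).** *[$r>s+2$; $r\ge2\beta$; $2\le n\le N$]*

(a) In each of the three models,

$$\sup_{T\in\mathcal T_r}R_{T,\mu}(n,N)\asymp n^{-a}+\Phi_\nu(N).$$

(b) In model M, $R_{T,\mu}(n,N)\asymp n^{-a}+\Phi_\nu(N)$ for each $T$ in an open dense subset of $C^r(\mathcal S,\mathbb R^d)$. Here the constants depend on $T$.

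(c) For every probability law $\mu'$ on the box, with $c$ independent of $\mu'$,

$$\sup_{T\in\mathcal T_r}R_{T,\mu'}(n,N)\ge c\,\big(n^{-a}+\Phi_{(s-1)/2}(N)\big).$$

**Interpretation.** With free joints, ordinary sampling achieves the classical rate for every smooth mechanism exactly when

$$k-d<3+d/\beta .$$

When this fails, a generic mechanism is slower.

**Proposal cost.** For $s\ge2$, the generic maps in (b) have no finite envelope for exact rejection sampling toward the uniform law on $W$. The task-matched rate $n^{-a}$ is still attainable. In the three regimes, the necessary and sufficient number of proposals has order

$$n,\qquad n(\log n)^{1/a},\qquad n^{(2\beta+a\nu)/(2\beta+1)} .$$

The upper bound uses a thinning rule fixed before any label is seen. The lower bound allows feedback from earlier labels.

**Joint limits.** By (a) and (c), arcsine sampling is rate-optimal among acquisition laws that do not depend on $T$. For seven joints, a planar task and Lipschitz targets, it improves the worst-case risk of ordinary sampling from $n^{-1/3}$ to $n^{-1/2}\log n$.

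**Planar arms.** Every arm $T(q)=\sum_{j\le k}L_je^{i(q_1+\dots+q_j)}$ with free joints and positive lengths satisfies the conclusion of (b); see section B.5. For $\beta=1$ and $n=N$, its minimax rate is $n^{-1/2}$ for $3\le k\le6$, $n^{-1/2}\log n$ for $k=7$, and $n^{-6/(k+5)}$ for $k\ge8$. The link lengths affect only constants.

## 5 ROUGH MAPS, UNCOVERED WORKSPACES

**Theorem 3 (Smoothness threshold).** *[$d\ge2$]*

(a) Let $r\ge2$ and $(s+2)/2<r<s+2$, and put $\gamma=2-(s+2)/r$. In all three models, every $T\in\mathcal T_r$ satisfies $P(E)\ge c|E|^{1+\nu/\gamma}$ for Borel $E\subset W$. If also $2\beta\le r$ and $a\nu<\gamma$, then $R_{T,\mu}(n,n)\le Cn^{-a}$.

(b) Let $0<r<(s+2)/2$ and $d<d'<d-2+(s+2)/r$. There is a $C^r$ map on the uniformly sampled $k$-torus for which $W\supset[0,1]^d$, the law $P$ is singular, and

$$R_{T,\mu}(n,n)\ge c_T\,n^{-2\beta/(2\beta+d')}.$$

**Interpretation.** The smoothness needed for coverage grows linearly with redundancy. The threshold is about half the order $s+1$ required by the Morse–Sard theorem. For $s\ge2$ and small $\beta$, crossing it changes the worst-case learning exponent.

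## 6 RELATED WORK

**Covariate shift with a given source law.** The mass-field formulation and the distinction between labels and proposals come from Anonymous (2026), whose profile is the functional of Pathak et al. (2022). Zamolodtchikov (2026) obtains rates for $\beta\le1$ from negative moments of $p$, under a local mass assumption that excludes densities vanishing like a power of the distance.

For prescribed power-law densities in one dimension, local rates and the transition seen in $\Phi_\nu$ are known (Gaïffas, 2005; Schmidt-Hieber & Zamolodtchikov, 2024; Zhou & Yang, 2025). What is new here is that one explicit power controls every smooth generator. The lower bound $n^{-a}$ under active sampling is due to Castro et al. (2005). Arcsine sampling is classical in polynomial approximation and appears as an experimental candidate in Anonymous (2026).

**Geometry of pushforwards.** Glazer et al. (2022) study how large the pushforward density of an analytic map can be. We bound how small it can be, at finite smoothness. Our counting argument uses Yomdin's (1983) method of polynomial approximation and Vitushkin's covering estimate (see Yomdin & Comte, 2004). The number $d-2+(s+2)/r$ is the known dimension bound for values at which the rank drops by two (Federer, 1969; Moreira, 2001). The rough example adapts Kaufman's (1979) construction. For $s=1$ on a flat torus, a density bound at regular values also follows from Yorke's (1969) lower bound on periods of Lipschitz flows.

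**Robust values and linking.** Our depth is a degree-based version of the robustness of Edelsbrunner et al. (2011). Lemma 1 is a classical linking estimate, proved by the projection method of Federer & Fleming (1960); compare Bombieri & Simon (1983). We apply it to a thickened graph of the forward map. We know of no earlier inequality of the form (1) for general smooth maps.

## 7 SCOPE AND CONCLUSION

**Scope.** The estimator uses the generator and $\beta$, and the constants are not optimized. The exponents are sharp for $r>s+2$. We do not determine the best exponent for $(s+2)/2<r\le s+2$, or the behavior at $r=(s+2)/2$.

**Conclusion.** For smooth mechanisms, reachability guarantees a quantitative amount of coverage. Source dimension, task dimension and the treatment of joint limits fix its worst-case exponent, and hence the cost of learning, before any sample is drawn.

## REFERENCES

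- Anonymous. Learning under mechanism-induced covariate shift: Finite-scale coverage and source allocation. ICLR 2027 submission, 2026.
- E. Bombieri and L. Simon. On the Gehring link problem. In *Seminar on Minimal Submanifolds*, 1983.
- R. Castro, R. Willett, and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.
- H. Edelsbrunner, D. Morozov, and A. Patel. Quantifying transversality by measuring the robustness of intersections. *Found. Comput. Math.*, 2011.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- H. Federer and W. Fleming. Normal and integral currents. *Ann. of Math.*, 1960.
- S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, 2005.
- I. Glazer, Y. Hendel, and S. Sodin. Integrability of pushforward measures by analytic maps. arXiv:2202.12446, 2022.
- R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.*, 1979.
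- S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*, 2021.
- C. G. Moreira. Hausdorff measures and the Morse–Sard theorem. *Publ. Mat.*, 2001.
- R. Pathak, C. Ma, and M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.
- J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 2024.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- J. Yorke. Periods of periodic solutions and the Lipschitz constant. *Proc. Amer. Math. Soc.*, 1969.
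- P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
- L. Zhou and Y. Yang. On a synergistic learning phenomenon in nonparametric domain adaptation. Preprint, 2025.

## A NOTATION, STANDARD FACTS, AND THEOREM MAP

We write $\mathcal H^s$ for Hausdorff measure, $\mathrm{pr}_J$ for projection onto the coordinates in $J$, and $\pi_i$ for deletion of coordinate $i$. The covering number $\mathcal N(S,t)$ counts balls of radius $t$. For a signed measure, $|\tau|$ is its variation and $\|\tau\|$ its total variation.

**Coarea (Federer, 1969).** Let $g:\mathbb R^k\to\mathbb R^d$ be Lipschitz, and let $J_g$ be the product of the $d$ singular values of $Dg$. For almost every $z$, the set $g^{-1}(z)\cap\{J_g=0\}$ is $\mathcal H^s$-null. The measure $g_\#(\mathrm{Leb}|_V)$ dominates the measure with density $\int_{V\cap g^{-1}(z)}J_g^{-1}\,d\mathcal H^s$.

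**Semialgebraic sets (van den Dries, 1998).** Call a set or map *tame* if it is semialgebraic, with the number and degrees of its defining polynomials bounded in terms of $(k,d,r)$. The following hold uniformly in the coefficients.

- (S1) First-order formulas of bounded length, with real parameters, preserve tameness.
- (S2) A tame set has at most $C$ connected components, each path connected.
- (S3) A tame map has a tame right inverse on its image.
- (S4) A tame function on a subset of $\mathbb R^\ell$ is defined and $C^1$ near almost every point of that subset. On each line it has at most $C$ monotone pieces.

**Theorem map.** Sections B.1–B.2 prove theorem 1(a), and section B.3 proves the volume inequalities. Section B.4 proves the risk upper bounds. Section B.5 proves the lower bounds in theorem 2 and the sharpness of (1). Section B.6 proves theorem 3(b).

## B PROOFS

### B.1 Charts and depth

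Put $I_0=[0,1]^k$, $I_1=[-1,2]^k$ and $I_2=[-2,3]^k$. Let $g:\mathbb R^k\to\mathbb R^d$ be continuous. A *witness* for $z$ is a continuous map $\Sigma:K\to I_1$, on a compact convex body $K\subset\mathbb R^d$, with $z\notin g\Sigma(\partial K)$ and Brouwer degree $\deg(g\Sigma,z)\ne0$. Define

$$\delta_g(z)=\sup_{\Sigma}\ \min_{\partial K}|g\Sigma-z|,$$

with value zero if there is no witness. The degree is constant on any ball missing $g\Sigma(\partial K)$. Hence $\delta_g$ is 1-Lipschitz, and the open ball of radius $\delta_g(z)$ about $z$ lies in $g(I_1)$.

Fix finitely many smooth maps $\phi_j$ from a neighborhood of $I_2$ into $\mathcal S$, with $\bigcup_j\phi_j(I_0)=\mathcal S$. In model M use coordinate charts. On the box use the single map $\phi(x)=(\sin^2(\pi x_i/2))_{i\le k}$. Extend $T\circ\phi_j$ from $I_2$ to a map $g_j$ on $\mathbb R^k$ by a cutoff.

A fixed dilation of task space changes only constants. We may therefore assume $\|g_j\|_{C^r}\le1$, and on the box also $\|T\|_{C^r}\le1$. Set $\delta=\max_j\delta_{g_j}\le1$. In models M and A,

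$$P\ge c\,(g_j)_\#(\mathrm{Leb}|_{I_2}). \tag{2}$$

Below, $g$ denotes one of the $g_j$. Both $g$ and $Dg$ are 1-Lipschitz.

### B.2 Deep values have large fibers

**Lemma 1 (Linking).** Let $K\subset\mathbb R^\ell$ be a compact convex body, and let $\Gamma:K\to\mathbb R^{\ell+s}$ and $H:\mathbb R^{\ell+s}\to\mathbb R^\ell$ be continuous. Suppose $\operatorname{dist}(\Gamma(\partial K),H^{-1}(0))\ge t>0$ and $\deg(H\Gamma,0)\ne0$. Then

$$F=\{x:H(x)=0,\ \operatorname{dist}(x,\Gamma(K))\le t\}$$

satisfies $\mathcal H^s(F)\ge c_{\ell,s}\,t^s$.

*Proof.* Take a uniformly shifted cubical grid whose cells have diameter $t/2$. Its $\ell$-skeleton meets $F$ with probability at most

$$Ct^{-s}\sum_{|J|=s}|\mathrm{pr}_JF|\le Ct^{-s}\mathcal H^s(F).$$

Suppose this is below one, and fix a shift whose skeleton misses $F$.

Approximate $\Gamma$ within $t/4$ by a Lipschitz map. Its image is compact and has finite $\mathcal H^\ell$ measure, so it omits a point in each open face of dimension above $\ell$. Project radially from omitted points, in decreasing order of face dimension. Each step preserves the Lipschitz property and keeps points in their closed cells. This yields a map $\Gamma'$ into the $\ell$-skeleton with $|\Gamma'-\Gamma|<t$.

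On $\partial K$, the straight homotopy from $\Gamma$ to $\Gamma'$ avoids $H^{-1}(0)$. So $H\Gamma'$ has nonzero degree and has a zero. The image of that zero lies in both $F$ and the skeleton, a contradiction. □

**Lemma 2 (Fiber volume).** If $\delta_g(z)>t>0$, the part of $g^{-1}(z)$ within distance $1/2$ of $I_1$ has $\mathcal H^s$ measure at least $ct^{s/2}$.

*Proof.* Put $G(y)=(g(\sqrt t\,y)-z)/t$. The derivative $DG$ may be large, but it is 1-Lipschitz. Dividing a suitable witness by $\sqrt t$ gives $\Sigma:K\to I_1/\sqrt t$ with $|G\Sigma|\ge1$ on $\partial K$ and $\deg(G\Sigma,0)\ne0$.

For $A=DG(y)$ put $S=(I+AA^*)^{1/2}$ and

$$\mathsf n_y(b)=(-A^*S^{-1}b,\ S^{-1}b),\qquad b\in\mathbb R^d .$$

Then $|\mathsf n_y(b)|=|b|$, and $\mathsf n_y(b)$ is orthogonal to every $(v,Av)$. For $\xi\in K$, $|b|\le1/4$ and $y=\Sigma(\xi)$, define

$$\Gamma(\xi,b)=(y,G(y))+\mathsf n_y(b).$$

Define also $H(y,\zeta)=(\zeta,\zeta-G(y))$, so that $H^{-1}(0)=G^{-1}(0)\times\{0\}$.

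*Degree.* By Taylor's formula, the second component of $H\Gamma(\xi,b)$ is $Sb+e$ with $|e|\le|b|^2/2$. Its inner product with $b$ is positive for $b\ne0$. The straight homotopy from $H\Gamma$ to $(G\Sigma(\xi),b)$ can therefore vanish only where $b=0$. There both maps equal $(G\Sigma(\xi),0)$, which is nonzero for $\xi\in\partial K$. Hence $\deg(H\Gamma,0)\ne0$.

*Boundary distance.* If $\xi\in\partial K$, the $\zeta$-component of $\Gamma$ has norm at least $3/4$. Now let $|b|=1/4$, and write any point of the graph of $G$ as $(y,G(y))+\Delta$. Taylor's formula and orthogonality give $|\langle\Delta,\mathsf n_y(b)\rangle|\le|b||\Delta|^2/2$. Thus

$$|\Delta-\mathsf n_y(b)|^2\ge(1-|b|)|\Delta|^2+|b|^2\ge1/16 .$$

Since $H^{-1}(0)$ lies in the graph, lemma 1 applies with $\ell=2d$ and distance $1/4$. It gives measure at least $c$ to the part of $G^{-1}(0)$ within $1/2$ of $\Sigma(K)$. Rescale by $\sqrt t\le1$. □

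**Lemma 3 (A regular preimage).** Let $g(x)=z$, and let $\lambda>0$ be the $d$-th singular value of $Dg(x)$. Then $\mathcal H^s(g^{-1}(z)\cap B(x,\lambda/2))\ge c\lambda^s$. If $x\in I_0$, then $\delta_g(z)\ge\lambda^2/8$.

*Proof.* Let $A^+$ be the pseudoinverse of $A=Dg(x)$. For $v\in\ker A$ with $|v|\le\lambda/4$, and $|\zeta|\le\lambda^2/4$,

$$|g(x+v+A^+\zeta)-z-\zeta|\le\lambda^2/16 .$$

For each $v$, the map $\zeta\mapsto g(x+v+A^+\zeta)$ thus has degree one at $z$. So the fiber in $B(x,\lambda/2)$ has an orthogonal projection containing an $s$-ball of radius $\lambda/4$. Taking $v=0$ gives the required witness. □

**Lemma 4 (Shallow values).** Let $z\in W$, $0<h\le1$ and $\delta(z)\le h$. Then $m(z,h)\ge ch^{d+\nu}$. If $r\ge2\beta$, there is also a signed measure $\tau^z$ on $B(z,h)$ such that, whenever $\|f\|_{C^\beta}\le1$,

$$\Big|\int f\,d\tau^z-f(z)\Big|\le Ch^\beta,\qquad\|\tau^z\|\le C,\qquad|\tau^z|\le Ch^{-d-\nu}P .$$

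*Proof.* In models M and A, choose $g$ and $x\in I_0$ with $g(x)=z$. By lemma 3, $Dg(x)$ has norm at most $\sqrt{8h}$ on some $(s+1)$-dimensional subspace. Let $V$ be a rectangular box with vertex $x$, edges $c\sqrt h$ along that subspace, and edges $ch$ across it. For small $c$ we have $V\subset I_2$, $g(V)\subset B(z,h)$ and $|V|\asymp h^{d+\nu}$.

In model U, use $T$ in place of $g$. Take for $V$ a cube of side $ch$ in $I_0$ with a vertex at a preimage $x$ of $z$. Again $|V|\asymp h^{d+\nu}$. The mass bound follows, using (2) in models M and A.

Let $\tilde g$ and $\tilde f$ be the Taylor polynomials of $g$ at $x$ and of $f$ at $z$. On $V$ we have $|g-\tilde g|\le Ch^{r/2}\le Ch^\beta$. Therefore $f\circ g$ is within $Ch^\beta$ of $\tilde f\circ\tilde g$, a polynomial of bounded degree whose value at $x$ is $f(z)$.

On the unit cube, evaluation of such polynomials at a vertex is integration against a fixed bounded kernel. Transport it affinely to a kernel $\kappa_V$ on $V$ with $|\kappa_V|\le C/|V|$. Take $\tau^z=g_\#(\kappa_V\,dy)$. □

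**Proof of theorem 1(a).** Fix $z$ outside the coarea exceptional sets, with $t=\delta(z)/2>0$.

In models M and A, choose $g$ with $\delta_g(z)>t$, and let $F$ be the part of the fiber in lemma 2. All singular values are at most one, so $J_g$ is at most the $d$-th singular value $\lambda$. If $\lambda\le\sqrt t$ throughout $F$, then (2) and coarea give $p(z)\ge ct^{s/2}t^{-1/2}$. Otherwise apply lemma 3 at a point of $F$ with $\lambda>\sqrt t$. The resulting ball lies in $I_2$ and has $J_g\le2\lambda$. Hence $p(z)\ge c\lambda^{s-1}\ge ct^{(s-1)/2}$.

In model U, extend $T$ from $I_0$ to a 1-Lipschitz map $\bar T$ by repeated reflection in the faces. Apply lemma 1 to $H=\bar T-z$ and $\Gamma=\phi\circ\Sigma$, where $\Sigma$ witnesses depth greater than $t$. It gives $\mathcal H^s(\bar T^{-1}(z)\cap I_1)\ge ct^s$. This set is a union of $3^k$ copies of the fiber in $I_0$, and $J_T\le1$. Hence $p(z)\ge ct^s$.

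For the mass bound at an arbitrary $z\in W$, use lemma 4 when $\delta(z)\le h$. Otherwise integrate the density bound over $B(z,h/2)$, on which $\delta\ge\delta(z)/2$. □

### B.3 Few reachable values are shallow

We prove that, for all $t>0$,

$$|\{z\in W:\delta(z)\le t\}|\le Ct^\gamma, \tag{3}$$

where $\gamma=1$ in theorem 1(b) and $\gamma=2-(s+2)/r$ in theorem 3(a).

If $d=1$, then $g(I_0)$ is an interval. A segment joining a minimizer to a maximizer shows that $\delta_g$ on this interval is at least the distance to its endpoints. This proves (3), so assume $d\ge2$.

**Lemma 5 (Vitushkin's estimate).** A bounded tame set $S\subset\mathbb R^\ell$ satisfies

$$\mathcal N(S,t)\le C\sum_{J\subset\{1,\dots,\ell\}}t^{-|J|}\,|\mathrm{pr}_JS|,$$

where the term for $J=\varnothing$ is one.

*Proof.* Shift a grid of mesh $t$ uniformly. For each closed cell meeting $S$, choose a face of least dimension that meets $S$. Its relative boundary misses $S$. Its relative interior therefore contains a whole component of the intersection of $S$ with the flat spanned by that face.

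Each face belongs to at most $2^\ell$ cells. By (S2), the number of cells meeting $S$ is at most $C$ times the number of grid flats meeting $S$. The expected number of those flats is at most the displayed sum. □

Let $\tilde g:\mathbb R^k\to\mathbb R^d$ be a polynomial map of degree less than $r$, and let $0<\theta\le1$. Call $y$ *$i$-steerable* if some linear map $X:\mathbb R^{d-1}\to\mathbb R^k$ satisfies

$$\pi_iD\tilde g(y)X=I,\qquad\|(X,\,D\tilde g(y)X)\|\le1/\theta .$$

Let $E_i$ be the image under $\tilde g$ of the points of $I_1$ that are not $i$-steerable. Put

$$S(\tilde g)=\{z:\operatorname{dist}(z,E_i)\le\theta\text{ for every }i\le d\}.$$

By (S1), these sets are tame, uniformly in $\theta$.

**Lemma 6 (The exceptional set has codimension two).** There is $\theta=\theta(k,d,r)>0$ such that

$$\mathcal N(S(\tilde g),1)\le C\,\big(1+\operatorname{diam}\tilde g(I_1)\big)^{d-2}.$$

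*Proof.* Constants in this proof do not depend on $\theta$. Write $S=S(\tilde g)$. Fix $z_0$ and put $V=\pi_i(E_i\cap B(z_0,2))$.

By (S3), there is a tame map $\varsigma(u)=(y(u),\tilde g(y(u)))$ from $V$ to $I_1\times B(z_0,2)$, with $\pi_i\tilde g(y(u))=u$ and $y(u)$ not $i$-steerable. Differentiating the identity shows that $\|D\varsigma\|>1/\theta$ almost everywhere, since otherwise $X=Dy(u)$ would establish steerability.

The domain and range of $\varsigma$ have bounded diameter. So (S4) and Fubini's theorem give $\int_V\|D\varsigma\|\le C$, and hence $|V|\le C\theta$.

By lemma 5, the closed $\theta$-neighborhood of $V$ has measure at most

$$C\theta^{d-1}\mathcal N(V,\theta)\le C(|V|+\theta)\le C\theta .$$

For $\theta<1$ this neighborhood contains $\pi_i(S\cap B(z_0,1))$. Summing over a minimal unit cover of $S$ gives $|\pi_iS|\le C\theta\,\mathcal N(S,1)$ and $|S|\le C\theta\,\mathcal N(S,1)$. A second use of lemma 5 yields

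$$\mathcal N(S,1)\le C\big(1+\operatorname{diam}\tilde g(I_1)\big)^{d-2}+C\theta\,\mathcal N(S,1).$$

Choose $\theta$ small enough to absorb the last term. □

Fix this $\theta$ and put $\eta=\theta^2/10$.

**Lemma 7 (Depth away from the exceptional set).** Let $G:\mathbb R^k\to\mathbb R^d$ have a Lipschitz derivative, with $|G-\tilde g|\le\eta$ and $\|DG-D\tilde g\|\le\eta$ on $I_1$. If $z_0\notin S(\tilde g)$, then for all $t>0$,

$$|\{z\in G(I_0)\cap B(z_0,\eta):\delta_G(z)<t\}|\le Ct .$$

*Proof.* It suffices to treat $t\le\eta$. Relabel coordinates so that $\operatorname{dist}(z_0,E_d)>\theta$, and write $\pi=\pi_d$.

**Step 1 (flows).** Every point of

$$\Omega=\{y\in\operatorname{int}I_1:|\tilde g(y)-z_0|<\theta\}$$

is $d$-steerable. Let $X_0(y)v$ minimize $|(\xi,D\tilde g(y)\xi)|$ subject to $\pi D\tilde g(y)\xi=v$. This is linear in $v$ and smooth in $y\in\Omega$. Since $\|\pi DG\,X_0-I\|\le\eta/\theta\le1/2$, the field $X=X_0(\pi DG\,X_0)^{-1}$ is locally Lipschitz and satisfies

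$$\pi DG\,X=I,\qquad\|X\|\le2/\theta,\qquad\|D\tilde g\,X\|\le2/\theta,\qquad\|DG\,X\|\le4/\theta .$$

Let $\varphi_v$ be the time-one flow of $Xv$. Then

$$\pi G(\varphi_vy)=\pi G(y)+v,\qquad|G(\varphi_vy)-G(y)|\le4|v|/\theta . \tag{4}$$

Start in $Y=\{y\in I_0:|\tilde g(y)-z_0|\le2\eta\}$. Successive flows with total $|v|$ at most $3\eta$ move both $y$ and $\tilde g(y)$ by at most $6\eta/\theta=0.6\theta$. They stay in a compact subset of $\Omega$, so they exist and depend continuously on $(y,v)$.

**Step 2 (boundedly many intervals).** For $u\in\mathbb R^{d-1}$ put

$$Y_u=\{y\in Y:|\pi\tilde g(y)-u|\le\eta\},\qquad\rho(y)=\varphi_{u-\pi G(y)}(y).$$

On $Y_u$ this flow has $|v|\le2\eta$, and $\pi G\rho=u$. The set $Y_u$ is compact and tame. By (S2), $G_d(\rho(Y_u))$ is a union of at most $C$ compact intervals, one for each component.

If $z=(u,\zeta)=G(y)\in B(z_0,\eta)$ with $y\in I_0$, then $y\in Y_u$ and $\rho(y)=y$. So $\zeta$ belongs to one of these intervals.

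**Step 3 (a witness).** Suppose $\zeta$ is at least $5t/\theta$ from both ends of its interval. There is a path $\alpha:[-1,1]\to\rho(Y_u)$ with

$$G_d(\alpha(-1))\le\zeta-5t/\theta,\qquad G_d(\alpha(1))\ge\zeta+5t/\theta .$$

Define $\Sigma(v,\xi)=\varphi_v(\alpha(\xi))$ for $|v|\le t$ and $|\xi|\le1$. By (4), the first $d-1$ coordinates of $G\Sigma-z$ equal $v$. The last is at most $-t$ when $\xi=-1$ and at least $t$ when $\xi=1$.

Thus $|G\Sigma-z|\ge t$ on the boundary, and the straight homotopy to $(v,\xi)$ has no boundary zero. Hence $\delta_G(z)\ge t$. For each $u$, the excluded $\zeta$ have measure at most $Ct$. Integrate over $u$. □

**Proof of (3).** Let $\epsilon_j=2^{-j}$ and $w_j=A_0\epsilon_j^r$. For a dyadic cube $I=x_I+\epsilon_jI_0\subset I_0$, put

$$G_I(y)=g(x_I+\epsilon_jy)/w_j,$$

and let $\tilde g_I$ be its Taylor polynomial at zero. Choose the constant $A_0\ge1$ large enough that every pair $(G_I,\tilde g_I)$ satisfies the hypothesis of lemma 7. Since $x_I+\epsilon_jI_1\subset I_1$,

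$$\delta_g(z)\ge w_j\,\delta_{G_I}(z/w_j).$$

By lemma 6, the set $S_I=w_jS(\tilde g_I)$ is covered by $C(\epsilon_j/w_j)^{d-2}$ balls of radius $w_j$.

Given $t\le1$, let $j_*$ be the first level with $w_{j_*}\le t$. Then $w_{j_*}\asymp t$. Consider $z=g(x)$ with $x\in I_0$ and $\delta_g(z)<t$, and follow a nested sequence of dyadic cubes containing $x$. Either $z\in S_I$ at level $j_*$, or there is a first level $j\le j_*$ at which $z\notin S_I$.

Values of the first kind have total measure at most

$$C\epsilon_{j_*}^{-k}(\epsilon_{j_*}/w_{j_*})^{d-2}w_{j_*}^d\le Ct\,\epsilon_{j_*}^{\,r-s-2}.$$

For a fixed cube $I$ at level $j$, values of the second kind lie in $g(I)\setminus S_I$. They also lie in the exceptional set of the parent cube, or in the unit ball if $j=0$. They can therefore be covered by $C(\epsilon_j/w_j)^{d-2}$ balls of radius $\eta w_j$ with centers outside $S_I$. By lemma 7, each ball contributes measure at most $Cw_j^{d-1}t$. Level $j$ thus contributes at most

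$$C\epsilon_j^{-k}(\epsilon_j/w_j)^{d-2}w_j^{d-1}t\le Ct\,\epsilon_j^{\,r-s-2}.$$

Altogether,

$$|\{z\in g(I_0):\delta_g(z)<t\}|\le Ct\sum_{j\le j_*}2^{-j(r-s-2)} .$$

This is $O(t)$ if $r>s+2$, and $O(t^{2-(s+2)/r})$ if $r<s+2$. For $t>1$ these bounds follow from $|W|\le C$. Summing over the $g_j$ and replacing $t$ by $2t$ proves (3). □

**Proof of the volume inequalities.** Given $E\subset W$ with $|E|>0$, choose $t$ so that the right side of (3) equals $|E|/2$. On at least half of $E$ we have $\delta>t$, and hence $p\ge ct^\nu$. Therefore $P(E)\ge c|E|^{1+\nu/\gamma}$. □

### B.4 The risk upper bound

Assume $r\ge2\beta$ and (3). Put

$$h_N=N^{-1/(2\beta+d+\nu)},\qquad h_*=\max\{n^{-1/(2\beta+d)},h_N\},\qquad W_*=\{z\in W:\delta(z)\le h_*\}.$$

We construct bandwidths $h(z)$, signed measures $\tau_z$ and one positive measure $\Lambda$ such that, for $z\in W$ and $\|f\|_{C^\beta}\le1$,

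$$\Big|\int f\,d\tau_z-f(z)\Big|\le Ch(z)^\beta,\qquad\|\tau_z\|\le C,\qquad|\tau_z|\le Ch(z)^{2\beta}\Lambda, \tag{5}$$

$$\Lambda\le NP,\qquad\|\Lambda\|\le n/2 . \tag{6}$$

**Step 1 (deep points).** For $z\in W\setminus W_*$ let

$$h(z)=\min\{n,N\delta(z)^\nu\}^{-1/(2\beta+d)}.$$

Then $h(z)\le h_*<\delta(z)$. Let $\tau_z$ have density $h(z)^{-d}\kappa((\cdot-z)/h(z))$. Here $\kappa$ is a fixed bounded kernel on $B(0,1/2)$ that reproduces the value at zero of polynomials of degree less than $\beta$. On the support of $\tau_z$ we have $\delta\ge\delta(z)/2$.

**Step 2 (shallow points).** Set $h(z)=h_*$ on $W_*$. A grid of mesh $h_*$ cuts $W_*$ into at most $Ch_*^{-d}$ compact pieces. On each piece, take a basis for the restrictions of polynomials of degree less than $\beta$. Choose nodes $z_i$ in the piece that maximize the absolute Vandermonde determinant. By Cramer's rule, the Lagrange functions satisfy $|\ell_i|\le1$ on the piece.

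Set $\tau_z=\sum_i\ell_i(z)\tau^{z_i}$, using lemma 4 at scale $h_*$. Taylor expansion gives $|f(z)-\sum_i\ell_i(z)f(z_i)|\le Ch_*^\beta$. The first two bounds in (5) now hold on all of $W$.

**Step 3 (label intensity).** Define

$$\Lambda=c_0\Big(\min\{n,N\delta^\nu\}\mathbf 1_{\{\delta>0\}}\,dz+h_*^{-2\beta}\sum_{\text{all nodes}}|\tau^{z_i}|\Big).$$

The last bound in (5) follows. The first term in parentheses is at most $CNP$ by theorem 1(a). The supports of the node measures have bounded overlap, so the second is at most $Ch_*^{-2\beta-d-\nu}P\le CNP$. Their total mass is at most $Cn+Ch_*^{-2\beta-d}\le Cn$. A small $c_0$ gives (6).

**Step 4 (estimator).** Accept each proposal independently with probability $N^{-1}(d\Lambda/dP)(Z_i)$, and form

$$\hat f_0(z)=\sum_{i\text{ accepted}}\frac{d\tau_z}{d\Lambda}(Z_i)\,Y_i .$$

Its mean is $\int f\,d\tau_z$. By (5), its variance is at most

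$$(1+\sigma^2)\int(d\tau_z/d\Lambda)^2\,d\Lambda\le Ch(z)^{2\beta}.$$

If at most $n$ proposals are accepted, label them and return $\hat f_0$. Otherwise label none and return zero. By Chernoff's bound the latter event has probability at most $e^{-n/6}$. Thus

$$R_{T,\mu}(n,N)\le C\int_Wh(z)^{2\beta}\,dz+Ce^{-n/6}.$$

By (3), the set $W_*$ contributes at most $Ch_*^{2\beta+\gamma}\le C(n^{-a}+N^{-a}h_N^{\gamma-a\nu})$. Elsewhere $h(z)^{2\beta}\le n^{-a}+N^{-a}\delta(z)^{-a\nu}$. Applying (3) to dyadic ranges of $\delta$ gives

$$R_{T,\mu}(n,N)\le Cn^{-a}+CN^{-a}\sum_{l\ge0:\ 2^{-l}\ge h_N}2^{-l(\gamma-a\nu)} . \tag{7}$$

For $\gamma=1$ the second term has order $\Phi_\nu(N)$. For $a\nu<\gamma$ it has order $N^{-a}$. This proves the upper bounds in theorems 2 and 3(a). □

### B.5 Matching lower bounds

**Lemma 8 (Assouad's bound with adaptive labeling).** Let $\mathcal A_l$ be finitely many finite families of cubes in $W$, all with disjoint interiors. The cubes in $\mathcal A_l$ have side $h_l\le1$ and total volume $v_l$. Suppose that, for every rule and target, the expected number of labels in $\bigcup\mathcal A_l$ is at most $C_0v_lh_l^{-2\beta-d}$. Then $R_{T,\mu}(n,N)\ge c\sum_lv_lh_l^{2\beta}$, with $c=c(C_0,\beta,d,\sigma)$.

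*Proof.* Inside each $A\in\mathcal A_l$ place a rescaled smooth bump of height $bh_l^\beta$, with an independent uniform sign $\omega_A$. For small $b$, every sum $f_\omega$ has $C^\beta$ norm at most one.

Let $n_A(\omega)$ be the expected number of labels in the interior of $A$. By the chain rule, the Kullback–Leibler divergence from the transcript law under $\omega$ to the law with $\omega_A$ flipped is at most $2b^2h_l^{2\beta}n_A(\omega)/\sigma^2$. Its average over $\omega$ and the $v_lh_l^{-d}$ cubes of $\mathcal A_l$ is at most $2C_0b^2/\sigma^2$. For small $b$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$.

The squared errors on $A$ under the two signs sum to at least $cb^2h_l^{2\beta+d}$. Integrate this against the minimum of the two transcript laws, average over $\omega$, and sum over all cubes. □

Say that a generator has a *$\nu$-edge* if there are a cube $U\subset\mathbb R^{d-1}$, a Lipschitz function $e$ and $t_0>0$ such that, for $0<t\le t_0$,

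$$W_t:=\{(u,\zeta):u\in U,\ 0\le\zeta-e(u)\le t\}\subset W,\qquad P(W_t)\le Ct^{1+\nu}. \tag{8}$$

For $d=1$, the cube $U$ is a point. Since $|W_t|\asymp t$, a $\nu$-edge shows that (1) is sharp. If $\nu>0$, it also rules out a finite rejection envelope for the uniform law on $W$.

**An edge forces the rate.** Apply lemma 8 first to a fixed cube in $W$, divided into cubes of side comparable to $n^{-1/(2\beta+d)}$. There are at most $n$ labels, so the risk is at least $cn^{-a}$.

Next, for each $l\ge0$ with $2^{-l}\ge h_N$, put

$$h_l=c_1(N2^{-l\nu})^{-1/(2\beta+d)}\le c_12^{-l}.$$

For small $c_1$, the layer $W_{t_02^{-l}}\setminus W_{t_02^{-l-1}}$ contains grid cubes of side $h_l$ with total volume $v_l\ge c2^{-l}$. The expected number of proposals there is at most $CN2^{-l(1+\nu)}\le Cv_lh_l^{-2\beta-d}$. Lemma 8 gives a lower bound of the order of the second term of (7) with $\gamma=1$. Hence

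$$R_{T,\mu}(n,N)\ge c\,\big(n^{-a}+\Phi_\nu(N)\big).$$

It remains to exhibit edges. Each map below can be multiplied by a constant to lie in $\mathcal T_r$.

**Model M.** Suppose that $T_d$ has a unique global minimum at $x_0$, with positive definite Hessian, and that $(T_1,\dots,T_{d-1})$ is a submersion there. These conditions are open in $C^r$, because $r>3$. They are also dense. Add to $T_d$ a small nonnegative smooth function that vanishes only at one minimizer, nondegenerately. Then perturb the other coordinates to have full rank there.

Near $x_0$ use coordinates $(u,y)$, where $u=(T_1,\dots,T_{d-1})$ and $y$ lies in a small ball of $\mathbb R^{s+1}$. For $u$ in a small cube $U$, the function $T_d(u,\cdot)$ is uniformly convex. It has an interior minimizer $y(u)$ and a Lipschitz minimum value $e(u)$.

For small $U$ and $t_0$, every value in $W_{t_0}$ is attained. All its preimages lie in this chart, by uniqueness of the global minimum. Preimages of $W_t$ satisfy $|y-y(u)|\le C\sqrt t$. This proves (8) with $\nu=(s-1)/2$, and hence theorem 2(b) and the model M case of 2(a).

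For a planar arm, $-\operatorname{Re}T$ has a unique nondegenerate minimum at $q=0$, where $\operatorname{Im}T$ has nonzero gradient. The same argument applies after rotating task space.

**Model U.** The map $T(u,y)=(u,y_1+\dots+y_{s+1})$ satisfies (8) with $e=0$ and $\nu=s$.

**Any law on the box.** Let $\mu'_y$ be the marginal of $\mu'$ on the last $s+1$ coordinates. The Hardy–Littlewood maximal inequality states that

$$\Big|\Big\{y:\sup_{\rho>0}\rho^{-s-1}\mu'_y(B(y,\rho))>A\Big\}\Big|\le C_s/A .$$

So some $y_0\in[0,1]^{s+1}$ has $\mu'_y(B(y_0,\rho))\le2C_s\rho^{s+1}$ for all $\rho$. The map $T(u,y)=(u,|y-y_0|^2)$ satisfies (8) with $U=[0,1]^{d-1}$, $e=0$, $t_0=1/4$ and $\nu=(s-1)/2$. Its constants do not depend on $\mu'$. This proves theorem 2(c) and the remaining case of 2(a). □

### B.6 A rough mechanism

**Construction.** Put $r'=(s+2)/(d'-d+2)$, so that $r<r'<(s+2)/2$. For a large integer $M$ let $\rho=M^{-1/r'}$. Then $M^2\rho^{s+2}=M^{-(d'-d)}$ is small. We can therefore choose $M^2$ cubes of side $\rho$ whose doubles are disjoint and lie in $(0,1)^{s+2}$.

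Let $S_j$ be the homothety from the unit cube onto cube $j$. Let $\chi_j$ be a smooth $[0,1]$-valued function that equals one on cube $j$ and is supported in its double. Enumerate $\{0,1/M,\dots,(M-1)/M\}^2$ as $(c_j)$, and define

$$G_0=\sum_jc_j\chi_j,\qquad G=\sum_{l\ge0}M^{-l}\sum_{j_1,\dots,j_l}G_0\circ(S_{j_1}\cdots S_{j_l})^{-1}.$$

Terms at a given level have disjoint supports. Level $l$ thus has $C^r$ norm at most $CM^{-l}\rho^{-lr}=CM^{-l(1-r/r')}$. So $G$ is $C^r$ and extends periodically. On the $k$-torus set

$$T(u,x)=\big(\sin^2\pi u_1,\dots,\sin^2\pi u_{d-2},\,G(x)\big).$$

**Coverage.** At the Cantor point with address $(j_1,j_2,\dots)$, the map $G$ equals $\sum_{l\ge0}M^{-l}c_{j_{l+1}}$. These values fill $[0,1]^2$, so $W\supset[0,1]^d$.

A point lying in a level-$i$ cube but in no level-$(i+1)$ cube is mapped into one of $M^{2i+2}$ segments, each of length at most $2M^{-i}$. The level-$l$ cubes have total volume $M^{-l(d'-d)}$, which tends to zero. Almost every $x$ is therefore mapped into a countable union of segments, and $P$ is singular.

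**Risk.** Divide $[0,1]^2$ into squares of side $h=M^{-l}/A$, where $A$ is a large fixed integer. The segments from levels $i<l$ meet at most

$$C\sum_{i<l}M^{2i+2}M^{-i}/h\le C_MM^l/h\le h^{-2}/2$$

of these squares. Take products of the remaining squares with grid cubes in $[0,1]^{d-2}$. The resulting cubes have total volume at least $1/2$ and total probability at most $M^{-l(d'-d)}$.

Choose $l$ with $h\asymp n^{-1/(2\beta+d')}$. The expected number of proposals in these cubes is then at most $Cnh^{d'-d}\le Ch^{-2\beta-d}$. Lemma 8 gives $R_{T,\mu}(n,n)\ge ch^{2\beta}$, which proves theorem 3(b). □
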